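# Minimax Data Augmentation for Portfolio Construction under Arbitrary Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise injected into observed returns controls the risk of a learned portfolio, but the best noise law depends on volatilities that are never observed. We ask whether this law can be learned from the single trajectory it is meant to augment. For a Gaussian market with $d$ assets, one volatility factor, and an arbitrary volatility path of length $T$ with values in $[1,M]$, we determine the minimax regret up to constants. It is $\log^2T+M\sqrt{\log(eT/M)}$ for one asset, $\log^2T$ for two assets, and $\log T\log(TM)$ for three or more. If the path is unrestricted, sublinear regret is possible exactly when there are two assets. An explicit noise-injection algorithm attains all the rates.

## 1 Introduction

A flexible model trained on one price history sees one return per day, and so perceives no risk. Ziyin, Minami and Imajo [1] proposed to restore the missing risk by adding noise to the training returns. They evaluated the result by its *in-sample counterfactual utility*, the utility that the learned positions would earn if each day were replayed. Their analysis treats one asset under geometric Brownian motion and recommends a noise variance proportional to $|r_t|$.

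The optimal strengths in [1] involve the true market parameters. This raises a question: **how much utility is lost when the noise law must be learned from the same returns that it perturbs, and volatility moves in an unknown way?**

The answer depends on the number of assets in a non-monotone way. Our contributions are (1) matching upper and lower bounds on this loss for every fixed number of assets, and (2) an augmentation algorithm that attains them without stationarity or smoothness of the volatility. The lower bounds apply to all portfolio methods, whether or not they use augmentation. **Organization**: Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 gives the algorithm, and Section 6 works out examples. Proofs are in the appendix.

## 2 Related Works

**Data augmentation.** Training with noise has long been understood as regularization [2]. The portfolio formulation we use is from [1]. That paper outlines Bayesian and minimax criteria for choosing an augmentation without solving them, and leaves the theory for several assets to future work.

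**Compound decisions.** Our benchmark is the separable oracle of Robbins [3]. Polyanskiy and Wu [4] proved sharp regret bounds for Poisson means and lower bounds for normal means. As they note, unrestricted normal means force linear regret. Our lower bound for bounded volatility follows their program of applying Assouad's lemma to orthogonal perturbations of a prior. Polynomials of logarithmic degree were used for empirical Bayes upper bounds in [5], and weighted polynomial fits give sharp score-estimation rates for Gaussian *location* mixtures in [6].

**Estimating many variances.** Expressing posterior moments of a variance through tail integrals of the marginal law is a known device [7, 8], and we use it in Step 1 of the algorithm. The closest statistical work is that of Kwon and Zhao [8], who prove consistency of such an estimator under a different loss. To our knowledge, neither the regret rates below nor the exceptional role of dimension two has appeared before.

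## 3 Background: Noise Injection and Counterfactual Utility

There are $d$ assets whose covariance matrix is known up to a time-varying scalar. After whitening, the returns are
$$r_t=\mu_t+\sigma_t\eta_t,\qquad \eta_t\sim\mathcal N(0,I_d),\qquad \mu_t\sim\mathcal N(0,\kappa\sigma_t^2I_d),\qquad t=1,\dots,T,$$
with all $\eta_t,\mu_t$ independent and $\kappa>0$. A drift covariance proportional to the return covariance is the convention of Black and Litterman [9]. The numbers $\sigma_t>0$ are deterministic and unknown. Write $s_t^2=(1+\kappa)\sigma_t^2$, so that $r_t\sim\mathcal N(0,s_t^2I_d)$.

Suppose that noise $\mathcal N(0,\gamma_t^2I_d)$ is added to $r_t$. As in [1], the model is flexible enough to maximize each day's training utility $\pi\cdot r_t-\frac\lambda2\gamma_t^2|\pi|^2$, and we impose no leverage constraint. It therefore learns $\pi_t=r_t/(\lambda\gamma_t^2)$. The counterfactual utility, summed over days, is
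$$U(\pi)=\sum_t\mathbb E\Big[\pi_t\cdot\mu_t-\frac\lambda2\sigma_t^2|\pi_t|^2\Big].$$
Put $\pi_t=\kappa p_t/\lambda$. Since $\mathbb E[\mu_t\mid r_1,\dots,r_T]=\frac{\kappa}{1+\kappa}r_t$, we have $U=\frac{\kappa^2}{2\lambda(1+\kappa)}W$, where
$$W(p)=\sum_t\mathbb E\big[2p_t\cdot r_t-s_t^2|p_t|^2\big]=dT-\sum_t\mathbb E\,s_t^2\big|p_t-r_t/s_t^2\big|^2.\tag{1}$$
Noise of variance $\gamma_t^2=v_t/\kappa$ gives $p_t=r_t/v_t$. The constant $\kappa$ only rescales all positions, like the tuning constant of [1]. We work with $W$ from now on.

## 4 Choosing the Augmentation as a Minimax Problem

### 4.1 The Oracle Noise

A *noise law* sets $v_t=v(r_t)$ for one function $v$. Constant return noise and the square-root rule $v(x)=c|x|$ are examples. Let $\phi_s$ be the density of $\mathcal N(0,s^2I_d)$.

**Proposition 1.** (Oracle noise law.) *For a given path $s$, the maximum $W^*(s)$ of $W$ over all rules $p_t=\psi(r_t)$ is attained by the noise law*
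$$v^*(x)=\frac{\sum_ts_t^2\phi_{s_t}(x)}{\sum_t\phi_{s_t}(x)}.$$

This follows by maximizing $\sum_t(2\psi\cdot x-s_t^2|\psi|^2)\phi_{s_t}(x)$ at each $x$.

A radial form is convenient. Let $k=d/2$, $Y_t=|r_t|^2/2$, and $d\omega=dy/y$. For $y>0$ define
$$z_t=\frac y{s_t^2},\qquad N_t(y)=\frac{z_t^{k-1}e^{-z_t}}{\Gamma(k)},\qquad n_t(y)=z_tN_t(y).$$
The law of $Y_t$ is $n_t\,d\omega$. Hence a rule $p_t=r_t\tilde q(Y_t)/Y_t$ earns
$$2\int(2\tilde q\,n_t-\tilde q^{\,2}N_t)\,d\omega\tag{2}$$
on day $t$. With $n=\sum_tn_t$ and $N=\sum_tN_t$, the oracle uses $q=n/N$.

### 4.2 The Minimax Regret

A *method* is any measurable, possibly randomized, map from $(r_1,\dots,r_T)$ to $(p_1,\dots,p_T)$. Define
$$R(p;s)=W^*(s)-W(p),\qquad \mathcal R_d(T,M)=\inf_p\sup_{s\in[1,M]^T}R(p;s).$$
Regret is invariant under a change of units, so the lower endpoint $1$ is a normalization. For $M=\infty$ we allow all positive paths. Holding cash has regret at most $dT$. Constants below depend only on $d$ unless stated otherwise.

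**Theorem 1.** *Fix $d$. For all sufficiently large $T$, uniformly in $M\ge2$,*
$$\mathcal R_d(T,M)\asymp\begin{cases}\log^2T+M\sqrt{\log(eT/M)},&d=1,\quad M\le T,\\[2pt] \log^2T,&d=2,\quad M\le\infty,\\[2pt] \log T\,\log(TM),&d\ge3,\quad \log M\le\sqrt T.\end{cases}$$
*The algorithm of Section 5 attains these rates, and for $d\ge2$ it does not use $M$. For every $d\neq2$, $\mathcal R_d(T,\infty)\asymp T$.*

The upper bounds hold path by path. In particular, the bound for two assets holds for every volatility process that is independent of the standardized drifts and shocks, with no moment or mixing condition.

**Remark.** The three regimes have a simple explanation. A day with volatility $s\gg1$ produces an ordinary-looking return with probability about $s^{-d}$. An ordinary position on that day carries risk $s^2$, so the expected hidden risk is $s^{2-d}$.

- For $d=1$ this grows with $s$, and one volatile day can outweigh many calm days.
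- For $d\ge3$ it decays. The oracle can then treat distant volatility scales separately, and the learner must pay for each scale.
- For $d=2$ it does neither. No single day dominates, and even the oracle cannot treat the scales separately.

### 4.3 Unknown Volatility Range

For one asset our algorithm needs $M$. This cannot be avoided.

**Proposition 2.** (Cost of not knowing the range.) *Let $d=1$, $0<\alpha<1$, $M=T^\alpha$, and let $T$ be large. A method with regret at most $\sqrt M$ on the path $(1,\dots,1)$ has regret at least $c_\alpha M\log^{3/2}T$ on some path in $[1,M]^T$.*

Thus a method that is minimax for bounded volatility misses the minimax rate at $M=T^\alpha$ by a factor of order at least $\log T$.

## 5 Algorithms

Let $m=\lceil3\log T\rceil$, and let $\mathcal P$ be the space of functions $y^kP(y)$ with $P$ a polynomial of degree less than $m$. Put
$$e_t(y)=(y/Y_t)^{k-1}\mathbf 1\{Y_t>y\},\qquad \Lambda(y)=\begin{cases}1+M/\sqrt y,&d=1,\\1,&d\ge2.\end{cases}$$
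Assign each day independently and uniformly to one of three folds $\mathcal A,\mathcal B,\mathcal C$.

1. **Estimate the risk.** Set $\hat N=3\sum_{t\in\mathcal A}e_t$ and $\hat D=\hat N+\Lambda$.
2. **Estimate the gain.** On each dyadic block $I=[2^j,2^{j+1})$, $j\in\mathbb Z$, let $\hat n$ minimize over $f\in\mathcal P$
$$\int_I\frac{f^2}{\hat D}\,d\omega-6\sum_{t\in\mathcal B:\,Y_t\in I}\frac{f(Y_t)}{\hat D(Y_t)}.$$
3. **Inject noise.** Set $\hat q=\max(\hat n,0)/\hat D$. For $t\in\mathcal C$, use $v_t=Y_t/\hat q(Y_t)$. Infinite noise means that no position is taken.

Rotate the folds cyclically so that every day receives a noise level. Step 2 is an $m\times m$ linear system, and its solution is zero on blocks with no observation from $\mathcal B$.

## 6 Examples

We report no experiments. Two one-asset calculations relate the oracle to the square-root rule.

**Constant volatility.** For $s_t\equiv1$, the rule $v(x)=|x|/c$ earns $T(2c\sqrt{2/\pi}-c^2)\le2T/\pi$, while $W^*=T$. Even with the best constant, its regret is linear in $T$. Our algorithm, run with any fixed $M$, has regret $O(\log^2T)$.

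**Exponential tails.** If $f$ is the pooled density of the returns, Proposition 1 gives $v^*(x)=f(x)^{-1}\int_{|x|}^\infty uf(u)\,du$. This is the Stein kernel of $f$ [10]. Exponentially distributed variances give $f(x)\propto e^{-|x|/b}$, and then $v^*(x)=b|x|+b^2$. In this market the square-root rule has the right shape for large returns, but needs a floor near zero.

## 7 Outlook

The best noise law can be learned from one trajectory, at a cost that Theorem 1 determines up to constants. The result has several limits. Shocks and drifts are Gaussian, correlations are known, and volatility does not react to past returns. Utility is counterfactual, as in [1], and the oracle does not exploit volatility clustering. Constants are not optimized. Unknown time-varying correlations and volatility feedback are natural next cases.

## A Additional Theory and Proofs

Throughout, $L=\log T$, and $c,C$ are positive constants that may change from line to line.

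### A.1 Preliminary Estimates

Write
$$D=N+\Lambda,\qquad Q=\sum_tN_t^2,\qquad H=\int\frac nD\,d\omega,\qquad \beta_I=\sum_t\inf_{f\in\mathcal P}\sup_I|n_t-f|.$$

**Lemma 1.**

(a) $n_t\le C$, $N_t\le\Lambda$, $\mathbb Ee_t=N_t$, and $\mathbb Ee_t^l\le C(N_t+N_t^l)$ for $l=2,4$.

(b) $\int q^2N/D\,d\omega\le CLH+1$.

(c) $H\le CL$ for $d\le2$, and $H\le C\log(TM)$ for $d\ge3$.

(d) $\sum_I\sup_I(n/D)\le CH$.

(e) $\sum_I\beta_I\le C$.

*Proof.* (a) The function $z^ke^{-z}$ is bounded, so $n_t\le C$. Substituting $Y_t=uy$ gives
$$\mathbb Ee_t^l=N_t\int_1^\infty u^{(l-1)(1-k)}z_te^{-z_t(u-1)}\,du.$$
Hence $\mathbb Ee_t=N_t$. For $d\ge2$, the other claims follow from $e_t\le1$. For $d=1$, the integral is at most $C(1+z_t^{-(l-1)/2})$. Moreover $z_t^{-1/2}\le1+CN_t$ and $N_t\le z_t^{-1/2}\le M/\sqrt y$.

(b) By Cauchy–Schwarz,
$$q^2N\le\sum_tz_tn_t\le CLn+\sum_tz_tn_t\mathbf 1\{z_t>CL\}.$$
For large $C$, the last sum has integral at most $1$ by the gamma tail bound. Now use $D\ge1$.

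(c) Let $F(y)=\sum_t\mathbb P(Y_t>y)$, so that $n\,d\omega=-dF$. For $d\le2$ we have $e_t\ge\mathbf 1\{Y_t>y\}$, hence $N\ge F$ and $H\le\log(1+T)$.

For $d\ge3$ we have $yN'=(k-1)N-n$, and $N$ vanishes at $0$ and $\infty$. Therefore $H=(k-1)\int N/(N+1)\,d\omega$. The interval $[T^{-2},CM^2L]$ has $\omega$-measure at most $C\log(TM)$, and the integral of $N$ outside it is at most $C$.

(d) The function $y^{1-k}N$ is nonincreasing. So is $q/y$, whose derivative is minus the variance of $s_t^{-2}$ under the weights $N_t/N$. Thus for $y'\le y\le4y'$, both $q$ and $N/\Lambda$ are at most $C$ times larger at $y$ than at $y'$. The same then holds for $n/D=qN/(N+\Lambda)$. So the supremum of $n/D$ on a block is at most $C$ times its integral over the preceding block.

(e) On $I=[b,2b)$, expand $e^{-y/s_t^2}$ about $y=3b/2$ to degree $m-1$. With $z=b/s_t^2$, the resulting error in $n_t$ is at most
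$$Cz^ke^{-z}\frac{(z/2)^m}{m!}\le C(2/3)^mz^ke^{-z/4}.$$
Summing over dyadic $b$ and over $t$ gives $CT(2/3)^m\le C$. $\square$

**Lemma 2.** *For every block $I$, the variable $S_I=\sup_I(D/\hat D)$ satisfies $\mathbb ES_I^4\le C$.*

*Proof.* At a fixed $y$, $\hat N$ is a sum of independent nonnegative variables and has mean $N$. By Lemma 1(a), their second moments sum to at most $C\Lambda N$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$\mathbb P(\hat N\le N/2)\le e^{-cN/\Lambda}.$$

On $[b,2b]$, put $G(y)=(b/y)^{k-1}N(y)/\Lambda(b)$, and define $\hat G$ in the same way from $\hat N$. Both are nonincreasing, $G\asymp N/\Lambda$, and $D/\hat D\le C(1+G)/(1+\hat G)$.

For each integer $i\ge0$ with $G(b)\ge2^i$, let $y_i$ be the largest point of $[b,2b]$ where $G\ge2^i$. The event $E_i=\{\hat G(y_i)\le G(y_i)/2\}$ has probability at most $e^{-c2^i}$. Where $2^i\le G<2^{i+1}$, monotonicity bounds $(1+G)/(1+\hat G)$ by $4$ off $E_i$, and it is at most $2^{i+2}$ on $E_i$. Where $G<1$ it is at most $2$. Hence $\mathbb ES_I^4\le C(1+\sum_i2^{4i}e^{-c2^i})\le C$. $\square$

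### A.2 Proof of the Upper Bounds

**Lemma 3.** *The algorithm has regret at most $C\big(LH+1+\int\mathcal E\,d\omega\big)$, where*
$$\mathcal E=\frac{n+q^2N+q^2Q}{D}+\frac{q^2N\Lambda^2}{D^2}.$$

*Proof.* Let $\Delta=\hat q-q$, and let $n_{\mathcal C},N_{\mathcal C}$ denote sums over $\mathcal C$. Given the folds, $\hat q$ is independent of the returns in $\mathcal C$. By (2), symmetry of the folds, and $N_{\mathcal C}\le N$,
$$R=6\,\mathbb E\int\big[\Delta^2N_{\mathcal C}-2\Delta(n_{\mathcal C}-qN_{\mathcal C})\big]d\omega\le6\,\mathbb E\int\Big[2\Delta^2N+\frac{(n_{\mathcal C}-qN_{\mathcal C})^2}N\Big]d\omega.\tag{3}$$

*The trading fold.* Since $\sum_t(n_t-qN_t)=0$,
$$\mathbb E(n_{\mathcal C}-qN_{\mathcal C})^2=\tfrac29\sum_t(n_t-qN_t)^2\le\sum_tn_t^2+q^2Q.$$
If $N\ge\Lambda$, this divided by $N$ is at most $C(n+q^2Q)/D$. If $N<\Lambda$, it is at most $2q^2N\le8q^2N\Lambda^2/D^2$ after the same division. So the last term of (3) has expectation at most $C\mathcal E$.

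For the other term, put $\bar n=\frac32\sum_{t\notin\mathcal A}n_t$. Because $q\ge0$,
$$|\Delta|\le\frac{|\bar n-q\hat D|}{\hat D}+\frac{|\hat n-\bar n|}{\hat D}.$$

*The risk estimate.* We have $\bar n-q\hat D=(\bar n-n)-q(\hat N-N)-q\Lambda$. Both brackets are sums of independent centered variables. Any such sum satisfies
$$\Big\|\sum\xi_t\Big\|_4^2\le\sqrt3\sum\mathbb E\xi_t^2+\Big(\sum\mathbb E\xi_t^4\Big)^{1/2}.$$
Lemma 1(a) and $\sqrt N\le N+\Lambda^2$ then give
$$\|\bar n-q\hat D\|_4^2\le C\big(n+q^2(N+Q+\Lambda^2)\big).$$
By Cauchy–Schwarz and Lemma 2, $N\,\mathbb E[(\bar n-q\hat D)^2/\hat D^2]\le C\mathcal E$.

*The gain estimate.* Condition on $\mathcal A$ and its returns. Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of $\mathcal P$ in $L^2(I,d\omega/\hat D)$. The coefficients of $\hat n$ are
$$3\sum_{t\in\mathcal B:\,Y_t\in I}\varphi_i(Y_t)/\hat D(Y_t).$$
Each day outside $\mathcal A$ lies in $\mathcal B$ independently with probability $1/2$. So the $i$th coefficient has mean $\langle\varphi_i,\bar n\rangle$ and variance at most
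$$\frac92\int_I\frac{\varphi_i^2n}{\hat D^2}\,d\omega\le\frac92S_I\sup_I\frac nD.$$
The squared distance from $\bar n$ to $\mathcal P$ is at most $C\beta_I^2$, since $\hat D\ge1$. Using $N/\hat D\le S_I$ and then Lemma 2,
$$\mathbb E\int_I\frac{(\hat n-\bar n)^2N}{\hat D^2}\,d\omega\le C\,\mathbb E\Big[mS_I^2\sup_I\frac nD+S_I\beta_I^2\Big]\le C\Big(m\sup_I\frac nD+\beta_I^2\Big).$$
Sum over blocks using Lemma 1(d) and (e). $\square$

**Two or more assets.** Here $\Lambda=1$ and $Q\le N$, so $\mathcal E\le C(n+q^2N)/D$. Lemmas 3 and 1(b) give $R\le C(LH+1)$. By Lemma 1(c), this is $O(L^2)$ for $d=2$ and $O(L\log(TM))$ for $d\ge3$. For $d=2$, no bound on the $s_t$ was used.

**One asset.** Put
$$x=\sqrt y,\qquad g=xN=\frac1{\sqrt\pi}\sum_ts_te^{-x^2/s_t^2},\qquad u(g)=\sqrt{\log(e+T/g)}.$$
Then $dg/dx=-2n$, so $q^2N\,d\omega=(n/g)\,|dg|$.

Days with $x/s_t\le u$ contribute at most $ug$ to $n$, because $s_t\ge1$. The other days contribute at most $Tue^{-u^2}\le ug$ in total, because $we^{-w^2}$ decreases for $w\ge1$. Hence
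$$q^2N\,d\omega\le2u(g)\,|dg|.\tag{4}$$
We also use that $u$ is decreasing and $u(Mw)\le u(M)+\sqrt{\log(1/w)}$ for $w\le1$.

The terms $(n+q^2N)/D$ of $\mathcal E$ integrate to $O(L^2)$, as before. Next, $\Lambda/D\le1/D+M/(g+M)$. By (4), the last term of $\mathcal E$ therefore integrates to at most
$$CL^2+C\int_0^\infty\frac{M^2u(g)}{(g+M)^2}\,dg\le CL^2+CMu(M).$$

It remains to bound $q^2Q/D$. Days with $s_t\le x$ have $N_t\le1$ and contribute at most $q^2N/D$. For the other days, consider each nonempty class $\{t:2^i\le s_t<2^{i+1}\}$, and let $G_i\ge2^i$ be the sum of its volatilities. The class contributes only for $x<2^{i+1}$. There $g\ge cG_i$, and the sum of $N_t^2/N^2$ over the class is at most $2^{i+1}G_i/g^2$. By (4), its contribution is at most
$$C2^iG_i\int_{cG_i}^\infty\frac{u(g)}{g^2}\,dg\le C2^iu(2^i).$$
The sum over $2^i\le M$ is at most $CMu(M)$. Thus $R\le C(L^2+Mu(M))$, which is the claimed bound. $\square$

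### A.3 Proof of the Lower Bound for Bounded Volatility

**Lemma 4.** *For every $d$ and large $T$, there is a distribution on paths in $[1,2]^T$ under which every method has average regret at least $c\log^2T$.*

*Proof.* By rescaling, we may take $s_t^{-2}=1+a_t$ with $a_t\in[0,\eta]$ and $\eta=1/6400$.

*Reduction.* For a signed measure $\nu$ on $[0,\eta]$, put
$$f_\nu(y)=\int e^{-ay}\,\nu(da),\qquad g_\nu(y)=\int\frac{e^{-ay}}{1+a}\,\nu(da).$$
Then $g_\nu=\mathsf Kf_\nu$, where $\mathsf Kf(y)=\int_0^\infty e^{-u}f(y+u)\,du$.

Suppose that $\nu\ge\delta_0$ has mass at most $2$. Draw the $a_t$ independently from $(1+a)^{-k}\nu(da)/Z$, where $Z\in[1,2]$ is the normalizing constant. Then $r_t$ has density $f_\nu(Y_t)/Z$ relative to $\phi_1$, and $\mathbb E[s_t^2\mid r_1,\dots,r_T]=(g_\nu/f_\nu)(Y_t)$.

Let $\psi_\nu(x)=x\,(f_\nu/g_\nu)(|x|^2/2)$. On every path, the oracle earns at least as much as $\psi_\nu$. Completing the square in (1) and using $g_\nu/Z\ge1/2$ gives
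$$\mathbb ER\ge\frac12\sum_t\mathbb E\big\|p_t(\cdot\,,r_{-t})-\psi_\nu\big\|^2_{L^2(\phi_1)}.\tag{5}$$
Here $p_t$ is viewed as a function of the day-$t$ return, with the other returns $r_{-t}$ as data.

*Perturbations.* Let $\rho$ be the Gamma$(k,1)$ law. Let $\mathsf L_j$ be the Laguerre polynomials of parameter $k-1$, and let $\ell_j=\mathsf L_j/h_j$, where $h_j^2=\binom{j+k-1}j$. The $\ell_j$ are orthonormal in $L^2(\rho)$.

The operator $\mathsf K$ multiplies the generating function $(1-w)^{-k}e^{-yw/(1-w)}$ by $1-w$. Hence
$$(1-\mathsf K)\ell_j=(h_{j-1}/h_j)\,\ell_{j-1}.\tag{6}$$
Also $|\mathsf L_j^{(i)}(0)|=\binom{j+k-1}{j-i}$ for $i\le j$, so $|\ell_j^{(i)}(0)|\le C3^j$.

The orthonormal Legendre polynomial of degree $l$ on $[0,1]$ has absolute coefficient sum at most $\sqrt{2l+1}\,6^l$. Expanding in these polynomials, any prescribed moments $b_0,\dots,b_{2J-1}$ are realized by a signed measure on $[0,1]$ of total variation at most $2J\,36^J\max|b_i|$. Rescale to $[0,\eta]$. For large $J$ and each $j\le J$, we obtain a signed measure $\nu_j$ with
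$$\int(-a)^i\,\nu_j(da)=\ell_j^{(i)}(0)\quad(i<2J),\qquad\|\nu_j\|\le(200/\eta)^J.$$
Taylor's theorem gives
$$|f_{\nu_j}(y)-\ell_j(y)|\le\|\nu_j\|\frac{(\eta y)^{2J}}{(2J)!}\le(3200\eta)^Je^{y/4}=2^{-J}e^{y/4}.\tag{7}$$

Take $J=\lfloor c_0L\rfloor$, with $c_0$ so small that $J(200/\eta)^J\le T^{1/8}$. Put $\epsilon=1/(4\sqrt T)$. For independent uniform signs $\theta_j$, indexed by the even $j\in[2,J]$, set
$$\nu_\theta=\delta_0+\epsilon\sum_j\big(|\nu_j|+\theta_j\nu_j\big).$$
Then $\nu_\theta\ge\delta_0$, its mass is at most $2$, and $1\le g_{\nu_\theta}\le f_{\nu_\theta}\le1+T^{-3/8}$.

*Separation.* Fix all signs except $\theta_j$, and denote its two values by subscripts $\pm$. By (6) and (7), uniformly in $y$, in $j$ and in the other signs,
$$\frac{f_+}{g_+}-\frac{f_-}{g_-}=2\epsilon\,\frac{f_{\nu_j}g_--f_-g_{\nu_j}}{g_+g_-}=2\epsilon\Big(\frac{h_{j-1}}{h_j}\ell_{j-1}+o(1)\,e^{y/4}\Big).$$
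By the three-term recurrence, the vector fields $x\,\ell_{j-1}(|x|^2/2)$ for even $j$ are orthogonal in $L^2(\phi_1)$, with squared norms $2(2j-2+k)$. Also $h_{j-1}/h_j\ge c$, and $xe^{|x|^2/8}\in L^2(\phi_1)$. So flipping $\theta_j$ changes the coordinate of $\psi_{\nu_\theta}$ along the $j$th normalized field by at least $c\epsilon\sqrt j$.

*Indistinguishability.* We have $\|\sqrt{f_+}-\sqrt{f_-}\|_{L^2(\rho)}\le\epsilon\|f_{\nu_j}\|_{L^2(\rho)}\le2\epsilon$. Normalizing does not increase this distance, because it projects both functions onto the unit ball. Squared Hellinger distance is subadditive over products. So the two laws of $r_{-t}$ are within total variation $2\epsilon\sqrt T=1/2$.

Any estimate of the $j$th coordinate therefore has mean squared error at least $c\epsilon^2j$, averaged over $\theta_j$. Bessel's inequality and (5) give average regret at least $cT\epsilon^2\sum_jj\ge cL^2$. $\square$

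This proves the $\log^2T$ lower bound in all three cases of Theorem 1, and completes the case $d=2$.

### A.4 Proof of the Lower Bound for Three or More Assets

Split the days into groups $b=0,\dots,B-1$, each of size between $T'$ and $2T'$, and let $K=(T')^{k+3}$. Let $s^{(b)}$ denote the path restricted to group $b$.

**Lemma 5.** *Let $d\ge3$ and let $T'$ be large. If the volatilities of group $b$ lie in $[K^b,2K^b]$ for every $b$, then $W^*(s)\ge\sum_bW^*(s^{(b)})-B$.*

*Proof.* Let $q_b$ be the oracle of group $b$ alone. Consider the rule that uses $q_b$ on the interval $U_b=(T'K^{2b-2},T'K^{2b}]$ and zero outside these disjoint intervals. Fix $b$ and put $z=y/K^{2b}$, so that $q_b\le z$. We evaluate (2) on $U_b$ for each group.

- For group $b$, restricting $q_b$ to $U_b$ loses at most $2\sum_{t}\int_{U_b^c}z\,n_t\,d\omega$, the sum being over that group. Since $Y_t/K^{2b}$ is at most four times a Gamma$(k,1)$ variable, this is at most $CT'(T'/K^2+e^{-T'/8})$.
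- A day in a lower group has $z_t\ge z\ge q_b$. Its integrand $q_bN_t(2z_t-q_b)$ is nonnegative.
- A day in group $b+i$, $i\ge1$, has $N_t\le Cz^{k-1}K^{-i}$, because $2(k-1)\ge1$. It loses at most $2\int_{U_b}z^2N_t\,d\omega\le C(T')^{k+1}K^{-i}$. All such days together lose at most $C(T')^{k+2}/K$.

The total loss for each $b$ is $O(1/T')$, which is at most $1$. $\square$

Draw the groups independently from the distributions of Lemma 4, scaling group $b$ by $K^b$. For any one group, the returns of the other groups are independent randomization. By Lemmas 4 and 5, every method has average regret at least
$$B(c\log^2T'-1).$$

If $(k+3)L\le\log M\le\sqrt T$, take $B=\lfloor\log M/((k+3)L)\rfloor$ and $T'=\lfloor T/B\rfloor\ge\sqrt T$. The path lies in $[1,M]^T$, and the bound is at least $cL\log M$. For smaller $M$, Lemma 4 already gives the claimed order. For $M=\infty$, take $T'$ to be a large constant and $B=\lfloor T/T'\rfloor$, which gives $cT$. $\square$

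### A.5 Proof of the Lower Bounds for One Asset

Let $R_0$ be the regret of a method on $(1,\dots,1)$. Let $R_1$ be its average regret over the $T$ paths on which one day has volatility $M$ and the others have volatility $1$. We may assume that both are finite. Write
$$a(x)=T\phi_1(x),\qquad b(x)=M\phi_1(x/M),\qquad\delta(x)=x(1-M^{-2}).$$

**Lemma 6.** *For every $\Theta\ge2$,*
$$\Theta R_0+R_1\ge\int\delta^2\,\frac{(\Theta-1)\,a\,b^2}{(\Theta a+b)(a+b)}\,dx.$$

*Proof.* Let $\bar p(x)=T^{-1}\sum_t\mathbb E\,p_t(x,r_{-t})$, where the other returns are standard normal. On the constant path the oracle has zero loss in (1). So Jensen's inequality gives
$$R_0\ge\int(\bar p-x)^2a\,dx.$$

When day $t$ is the volatile day, the other returns are still standard normal. Keeping only that day's loss and averaging over $t$, the method loses at least $\int(\bar p-x/M^2)^2b\,dx$. The oracle loses
$$\int\min_\psi\big[(\psi-x)^2(T-1)\phi_1+(\psi-x/M^2)^2b\big]dx\le\int\delta^2\frac{ab}{a+b}\,dx.$$
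Minimizing over $\bar p(x)$ at each $x$ yields
$$\Theta R_0+R_1\ge\int\delta^2\Big[\frac{\Theta ab}{\Theta a+b}-\frac{ab}{a+b}\Big]dx,$$
which is the claim. $\square$

**Completion of Theorem 1.** If $M<\sqrt L$, Lemma 4 suffices. Otherwise take $\Theta=2$ and $x_0=\sqrt{2\log(eT/M)}$. On $[x_0,x_0+1/x_0]$ we have $a\asymp b\asymp M$ and $\delta\asymp x_0$. Hence $\max(R_0,R_1)\ge cMx_0$. Together with Lemma 4, this proves the lower bound for $d=1$. Taking $M=T$ also gives $\mathcal R_1(T,\infty)\ge cT$. $\square$

**Proof of Proposition 2.** Take $\Theta=\sqrt M$, and let constants depend on $\alpha$. The set of $x>0$ with $\sqrt M\le a(x)\le M$ is an interval of length $\asymp\sqrt L$, on which $\delta^2\asymp L$ and $b\asymp M$. The integrand in Lemma 6 is at least $cML$ there. Thus $\sqrt M\,R_0+R_1\ge cML^{3/2}$. If $R_0\le\sqrt M$, then $R_1\ge cML^{3/2}-M$, which proves the claim. $\square$
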